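# PRICE SHARING IN THE PARALLEL AUCTION ALGORITHM FOR SHORTEST PATHS: A PROBABILISTIC ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain from sharing prices in the parallel auction shortest path algorithm is determined for the complete directed graph with $N$ nodes and independent, identically distributed exponential arc lengths. There are $k$ origins, $2\le k\le N^{1/6}$, with one processor each, a single destination, and zero initial prices. The synchronous forward algorithm with a common price vector finds all $k$ shortest paths in $\Theta((N/k)\log N\log k)$ rounds. This is $\Theta(\log k)$ times the time taken by the fastest origin working alone, whereas at least half of the origins need $\Omega(N\log N)$ rounds alone. With message passing, $O(\log k)$ suitably spaced exchanges of prices give the same upper bound. The estimates hold for large $N$ with probability at least $1-\eta$, for any fixed $\eta>0$, with constants depending only on $\eta$.

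**Key words.** shortest path, auction, parallel algorithms, random graphs

**AMS subject classifications.** primary 90C35; secondary 68W10, 68W40, 60C05

**1. Introduction.** In this paper we ask how much is gained when several copies of the auction shortest path algorithm of Bertsekas [Ber91] share their prices, and we answer the question for a standard class of random problems. Each copy keeps a path from its own origin, which it extends or contracts by one node at a time until it reaches a common destination. The algorithm has no mechanism for dividing the graph among the copies or for balancing their loads.

In the maze picture of [Ber91], each copy is a mouse that marks the places from which it has retreated. With shared prices, a mouse also avoids the places marked by the others, so each acquires a territory. A mouse with a large territory makes slow progress and loses ground to its neighbors. We show that on random problems this balances the load to within a constant factor of the best possible.

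Section 5.1 of [Ber91] speculates that the parallel time lies closer to the smallest of the single origin times than to the largest. This cannot hold for every graph: if the origins lie in separate parts that meet only at the destination, sharing changes nothing. For the complete graph with exponential lengths, and $2\le k\le N^{1/6}$ origins, we obtain the following estimates in probability.

| Computation | Rounds |
|---|---|
| Fastest origin, alone | $\Theta((N/k)\log N)$ |
| All $k$ origins, sharing prices | $\Theta((N/k)\log N\log k)$ |
| Each of at least $k/2$ origins, alone | $\Omega(N\log N)$ |

Thus in this model the parallel time exceeds the smallest time by a factor of order exactly $\log k$, and it improves on the largest by a factor of order at least $k/\log k$.

As for earlier work, parallel versions of the algorithm were validated and tested by Polymenakos and Bertsekas [PoB94]. Serial variants with polynomial worst case bounds appear in [Ber91], [BPS95], and [Ber22], and the auction algorithm for bipartite matching on random graphs is analyzed in [NaL14]. We know of no earlier theorem on the speedup due to price sharing. Other parallel methods have very good bounds on random graphs [MeS03], and we do not claim that the auction algorithm is faster than these.

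Our probabilistic tools are known ones. For the description of Dijkstra's method under exponential lengths, see [Jan99] and [HHV01]. Urn models for competing growth processes are used in [ADM17]. The backward exploration of § 4 resembles the ancestral selection graph of [KrN97].

In § 2 we describe the algorithm, bound its running time by a count of paths, and state the main result. In § 3 we estimate distances and territories, and in § 4 we count nearly shortest paths. The main result is proved in § 5. Message passing and artificial origins are treated in § 6.

**2. Algorithm description and main result.** Consider a directed graph with positive arc lengths $a_{ij}$, in which every node has a path to the destination $t$. Let $\mathcal O$ be a set of $k$ origins, different from $t$. We write $d(i,j)$ for the shortest distance from $i$ to $j$, and $D_u=d(u,t)$. A path may repeat nodes unless it is called simple. For a path $W$, we denote its length by $\ell(W)$, its last node by $v(W)$, and its number of nodes, counted with repetitions, by $n(W)$.

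We use the synchronous shared memory algorithm of [Ber91, § 5.1]. There is one price vector $p$, initially zero. Each origin $u$ has a path $P^u$, initially $(u)$, and is *finished* when this path reaches $t$.

TYPICAL ROUND

Every unfinished origin $u$ does the following, using the prices at the start of the round. Let $i$ be the terminal node of $P^u$, and let $j$ minimize $a_{ij}+p_j$, with ties broken arbitrarily.

*Step 1: (Contract path).* If $p_i<a_{ij}+p_j$, raise $p_i$ to $a_{ij}+p_j$, and delete $i$ from $P^u$ unless $i=u$.

*Step 2: (Extend path).* Otherwise, append $j$ to $P^u$. The extension is cancelled if $p_j$ is raised in the same round.

Prices never decrease, $p_t$ remains zero, and the rounds preserve the conditions

$$p_i\le a_{ij}+p_j\quad\text{for all arcs, with equality on the arcs of every }P^u.\tag{1}$$

Consequently,

$$p_v\ge p_u-d(u,v)\quad\text{for all }v,\text{ with equality for }v\text{ on }P^u.\tag{2}$$

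In particular $p_u\le D_u$, with equality once $u$ is finished. A node leaves a path only when its price rises, and $p_u$ changes only when $P^u=(u)$. One may also let $u$ stop on reaching a finished origin. Then again $p_u=D_u$, and our proofs are unaffected.

The following bound holds for every graph, whatever the other origins do.

PROPOSITION 1. *Let $p$ be the price vector at the start of some round, let $u$ be an origin, and let $X$ be a scalar. Let $\mathcal W$ be the set of paths $W$ from $u$ such that*

$$\ell(W)+p_{v(W)}\le X.\tag{3}$$

*Then within $2\sum_{W\in\mathcal W}n(W)$ rounds, either $u$ is finished or its price exceeds $X$.*

*Proof.* By induction, every present or later price of a node $i$ equals $\ell(W')+p_{v(W')}$ for some path $W'$ from $i$.

Consider the rounds that begin with $u$ unfinished and with its price at most $X$. Associate with each a pair $(i,\pi)$. Here $i$ is the node that $u$ raises or tries to append, and $\pi$ is its price at the start of the round. By (1) and (2), $d(u,i)+\pi$ is the current price of $u$.

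A pair belongs to at most one contraction or cancelled extension, since the price of $i$ then rises. It belongs to at most one successful extension, since $i$ stays on the path until its price rises. So the number of rounds is at most twice the number of pairs.

Given a pair, follow a shortest path from $u$ to $i$, and then a path $W'$ representing $\pi$. This gives a path in $\mathcal W$ with one marked position, from which the pair can be recovered. □

For $p=0$ and $X=D_u$, this is a rigorous counterpart of the empirical iteration count in [Ber91, § 2.2], with a sum over paths in place of a sum over nodes.

**2.1. Random problems.** From now on the graph is the complete directed graph on $N$ nodes, and the lengths are independent exponential random variables. Their scale is immaterial, and we take the mean to be $N$. The origins and the destination are fixed in advance. Let $T$ be the number of rounds until all origins are finished, and let $T_u$ be the number of rounds when $u$ is the only origin. Logarithms are natural unless a base is shown.

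PROPOSITION 2. *For every $\eta>0$ there are positive constants $c$, $C$, and $N_0$ such that, if $N\ge N_0$ and $2\le k\le N^{1/6}$, the following hold with probability at least $1-\eta$:*

(a) $\;c\,(N/k)\log N\log k\le T\le C\,(N/k)\log N\log k$.

(b) $\;c\,(N/k)\log N\le\min_{u\in\mathcal O}T_u\le C\,(N/k)\log N$.

(c) $\;T_u\ge cN\log N$ *for at least half of the origins.*

**2.2. Interpretation of the result.** The following informal account may help in reading the proof. The price of an origin must rise to about $\log N$. When the origin prices reach $\log(N/k)$, the territories already cover most of the graph, with about $N/k$ nodes each. Every further unit of increase requires about $N/k$ trips through a territory, and a trip takes about $\log N$ rounds. There are $\log k$ such units.

Two difficulties must be overcome. Some origins finish early and stop helping, and which ones do so depends on the arc lengths. We therefore prove estimates simultaneously for all large subsets of $\mathcal O$. In addition, Proposition 1 counts paths rather than nodes, so we must show that a territory contains few relevant paths besides its shortest paths.

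**3. Distances and territories.** Fix $\eta\in(0,1/10)$. The constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $\eta$, and $N$ is assumed large. An event is called *likely* if its probability is at least $1-b\eta-o(1)$ for an absolute constant $b$, uniformly in $k$. It suffices to show that the assertions of Proposition 2 are likely, and then to rescale $\eta$.

We fix $\Delta>0$ such that $1/\Delta$ is an integer and $\Delta\le\min\{\eta,2^{-18}\}$, and we set

$$m=\lceil N^{1/5}\rceil,\qquad K=10e^{200}/\eta.$$

Call a node *shallow* if some origin reaches it by a simple path of length at most $2\log N$ with at most $(\log N)/10$ arcs. Call a node *ordinary* if it is not shallow, lies on no cycle of length at most $\log k$, and has at most $K$ nodes within distance $200$ from it.

PROPOSITION 3. *The following are likely.*

(a) *Every cycle has length greater than $\Delta$.*

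(b) *Every simple path from an origin with length at most $2\log N$ has at most $11\log N$ nodes.*

(c) *At most $N^{0.6}$ nodes are shallow, and at most $N/5$ are not ordinary.*

(d) *For any two disjoint sets of at least $N/10$ nodes each, some arc of length at most $200$ leads from the first to the second.*

*Proof.* A given set of $h$ arcs has total length at most $y$ with probability at most $(y/N)^h/h!$. Hence $y^h/h!$ bounds the expected number of simple paths from a given node that have $h$ arcs and length at most $y$. It also bounds the expected number of nodes on simple cycles with $h$ arcs and length at most $y$.

Thus (a) fails with probability at most $\sum_{h\ge2}\Delta^h/h!\le\eta$. Taking $h=\lceil10\log N\rceil$, we see that (b) fails with probability at most $k(2e/10)^h=o(1)$.

The expected number of shallow nodes is at most $k(20e)^{(\log N)/10}\le N^{0.57}$. The expected numbers of nodes violating the other two requirements for being ordinary are at most $k$ and $Ne^{200}/K$. Markov's inequality gives (c).

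Finally, (d) fails with probability at most $3^Ne^{-2N}$. □

**3.1. Growth of balls and cells.** Rank the nodes by their distances $0=\delta_1<\delta_2<\cdots<\delta_N$ from an origin $u$. We use the following standard consequences of the memoryless property; cf. [Jan99], [HHV01].

(D1) The order of the nodes other than $u$ is uniformly random. The increment $\delta_{j+1}-\delta_j$ is exponential with rate $j(N-j)/N$. In the shortest path tree, the parent of the node of rank $j$ is uniform among the earlier nodes. All these choices are independent.

(D2) Given the distances and the tree, the remaining arc lengths are independent, and $a_{ij}-\max\{0,d(u,j)-d(u,i)\}$ is exponential with mean $N$.

(D3) Exploring a ball involves only arcs that start at its nodes. If Dijkstra's method is continued simultaneously from disjoint explored balls with $n$ nodes in all, it proceeds as in (D1) from rank $n$ onward. With one ball or several, the sizes of the $n$ trees grown from the first $n$ nodes form a uniformly random composition of $N$ into $n$ positive parts (Pólya's urn).

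Let $s_u$ be the distance $\delta_m$ for origin $u$. Define the *balls*

$$B_u(y)=\{v\mid d(u,v)\le s_u+y\},$$

and, for $A\subset\mathcal O$ and $\lambda\ge1$, the *cells*

$$Z_u(A,\lambda)=\{v\mid d(u,v)-s_u-\lambda\le d(u',v)-s_{u'}\ \ \forall u'\in A\}.\tag{4}$$

Subtracting $s_u$ compensates for the accidents of early growth. The cell is the territory of $u$ when it has a lead of $\lambda$ over the origins in $A$.

PROPOSITION 4. *With probability $1-o(1)$, the following hold.*

(a) *For every origin, $s_u\le\log N$ and*

$$\delta_j-\delta_i\ge\log(j/i)-1/2,\qquad m\le i\le j\le N.\tag{5}$$

*If also $j\le(1-\eta)N$, then $\delta_j-\delta_i\le\log(j/i)+C$.*

(b) *The balls $B_u(2\log\log N)$, $u\in\mathcal O$, are disjoint.*

(c) *For every nonempty $A\subset\mathcal O$, at least $\lfloor(1-\eta)N\rfloor$ nodes $v$ satisfy*

$$\min_{u\in A}\{d(u,v)-s_u\}\le\log\frac{N}{m|A|}+C.$$

(d) *For every origin $u$, every $A\subset\mathcal O$ with $|A|\ge k/2$, and every integer $\lambda$ with $1\le\lambda\le2\log\log N$, we have $|Z_u(A,\lambda)|\le20e^\lambda N/k$.*

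Note that (5) implies

$$|B_u(y)|\le2me^y\quad(y\ge0),\qquad \#\{i\mid\delta_i\le\delta_j+1\}\le5\max\{j,m\}.\tag{6}$$

*Proof.* (a) By (D1), $(1-m/N)s_u$ is stochastically dominated by the maximum of $m$ independent unit exponentials. Thus $s_u>\log N$ has probability $O(m/N)$, and $km=o(N)$.

By Bernstein's inequality, a sum of independent exponentials with means $\mu_l$ deviates from its mean by more than $1/2$ with probability at most $2\exp(-c/(\sum\mu_l^2+\max\mu_l))$. The increment of rank $l$ has mean $1/l+1/(N-l)$. To obtain (5), compare it with an exponential of mean $1/l$. For the upper estimate, note that its mean is at most $1/(\eta l)$ when $l\le(1-\eta)N$, and that the means add up to at most $\log(j/i)+C$. Each estimate fails with probability at most $e^{-cm}$, so a union bound applies.

(b) Explore the first $n=\lceil2m\log^2N\rceil$ nodes from one origin, and then from another. Until the second exploration meets the first, it uses only unexamined arcs. They therefore meet with probability $O(n^2/N)$. Since $k^2n^2=o(N)$, the claim follows from (6).

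(c) Continue Dijkstra's method from the disjoint balls $B_u(0)$, $u\in A$. By (D3), the upper estimate of (a) applies from rank $m|A|$, with failure probability $e^{-cm}$. There are at most $2^k$ sets $A$, and $k=o(m)$.

(d) Condition on the explorations of $B_u(\lambda)$ and of $B_{u'}(0)$, $u'\in A\setminus\{u\}$. We may suppose that these balls are disjoint and that the first has $n_u\le2me^\lambda$ nodes. Together they have $n\ge mk/2$ nodes. When the exploration is continued, the cell is the union of the $n_u$ trees grown from $B_u(\lambda)$.

Let $z=\lceil20e^\lambda N/k\rceil$. We may assume $z\le N$. Represent the composition in (D3) by $n-1$ random cut points in $\{1,\dots,N-1\}$. The cell has at least $z$ nodes only if fewer than $n_u$ cut points lie below $z$. The number of such points is hypergeometric, with mean

$$\mu=(n-1)(z-1)/(N-1)\ge8me^\lambda\ge4n_u.$$

It is at most $\mu/4$ with probability at most $e^{-\mu/4}\le e^{-m}$ [Hoe63]. A union bound over $u$, $A$, and $\lambda$ completes the proof. □

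**3.2. Position of the destination.** We next show that many origins keep working until nearly the end. Let $A^*$ be the set of origins $u$ for which at least $\eta N$ nodes $v$ satisfy $d(u,v)<D_u$.

PROPOSITION 5. *There are nonrandom numbers $\rho$, $\Lambda$, and $x_0$, where $\rho$ is a multiple of $\Delta$ and $\Lambda,x_0$ are positive integers, with*

$$\rho=\log(N/m)+O(1),\qquad e^\Lambda=O(\log k),\qquad x_0=\log(N/(km))+O(1),$$

*such that the following are likely.*

(a) *Every origin has at least $\eta N/k$ nodes closer than $t$, and $|A^*|\ge k/2$.*

(b) *$D_u\ge s_u+\rho$ for all $u\in A^*$, and $D_u\le s_u+\rho+\Lambda\le 2\log N$ for all $u\in\mathcal O$.*

(c) *$D_u\le s_u+x_0$ for some origin $u$.*

*Proof.* (a) The number of nodes closer to $u$ than $t$ is uniform on $\{1,\dots,N-1\}$. Use a union bound for the first assertion and Markov's inequality for the second.

(b) By (5), we may take for $\rho$ the largest multiple of $\Delta$ not exceeding $\log(\eta N/m)-1/2$.

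For the upper estimate, explore $J=\lceil(N/m)\log(k/\eta)\rceil$ nodes forward from $u$ and $m$ nodes backward from $t$. Let $R_u$ and $R_t$ be the two radii. Proposition 4(a) gives $R_u\le s_u+\log(J/m)+C$. By (D1), $R_t$ has mean $\log m+O(1)$ and bounded variance, so $R_t\le\log m+C$ is likely.

If the two explored sets meet, then $D_u\le R_u+R_t$. Otherwise, each of the $Jm$ arcs $(i,j)$ from the first set to the second is conditioned only to exceed $\max\{R_u-d(u,i),R_t-d(j,t)\}$. Hence $D_u>R_u+R_t+1$ has probability at most $e^{-Jm/N}\le\eta/k$. It is therefore likely that

$$D_u\le s_u+\log(N/m)+\log\log(k/\eta)+C\qquad\forall u\in\mathcal O.$$

This determines $\Lambda$. The last inequality in (b) follows from $s_u\le\log N$.

(c) Continue Dijkstra's method from all the balls $B_u(0)$. Either $t$ lies in one of them, or its rank is uniform among the remaining ranks. It is thus likely to be among the first $\lfloor(1-\eta)N\rfloor$ nodes. Apply Proposition 4(c) with $A=\mathcal O$. □

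**4. Counting nearly shortest paths.** Fix an origin $u$, and identify the nodes with their ranks. A node counts as its own ancestor and its own descendant in the shortest path tree. Call a nontree arc $(i,j)$ *short* if its reduced cost $\delta_i+a_{ij}-\delta_j$ is at most $\Delta$.

By (D2), given the distances and the tree, arcs are short independently, each with probability at most $\Delta/N$. The probability is zero if $\delta_i>\delta_j+\Delta$. When (5) holds, (6) therefore gives

$$E\{\text{number of short arcs entering }j\mid\text{distances, tree}\}\le5\Delta\max\{j,m\}/N.\tag{7}$$

Call a path *admissible* if it is simple, starts at $u$, and consists of tree arcs and short arcs. Let $M_v$ be the number of admissible paths ending at $v$.

PROPOSITION 6. *It is likely that $\sum_vM_v^{10}\le CkN$ for every origin.*

*Proof.* Condition on the distances from $u$, assuming (5), and explore backward from $v$, regarding $u$ as already explored. Starting from an unexplored node, reveal successive parents until an explored node is met. The new nodes form a *lineage*. Then reveal the short arcs entering this lineage. The first lineage starts at $v$, and further lineages start at unexplored tails of revealed short arcs.

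Let $\beta$ be the total number of short arcs revealed. An admissible path to $v$ uses only revealed arcs and is determined by its set of short arcs. Hence $M_v\le2^\beta$.

For a lineage starting at rank $j$, let $S$ be the sum of its ranks. We claim that, given the earlier exploration, $E\,e^{S/(8N)}\le e^{j/(3N)}$. Indeed, put $x=j/N$. The parent is uniform on $\{1,\dots,j-1\}$, so induction and convexity bound this expectation by

$$e^{x/8}\,\frac{1+e^{x/3}}2\le\exp\Big(\frac x8+\frac x6+\frac{x^2}{72}\Big)\le e^{x/3}.$$

Let $\xi$ be the number of short arcs entering the lineage. Using (7) and $5\cdot2^{12}\Delta\le1/8$, we obtain, again given the earlier exploration,

$$E\,2^{12\xi}\le E\exp\frac{S+m^2}{8N}\le2.$$

Let $\xi_1,\xi_2,\dots$ be these numbers for the successive lineages, padded with zeros. Every lineage after the first requires a previously revealed short arc. Thus $\beta\ge n$ implies $\xi_1+\cdots+\xi_n\ge n$, an event of probability at most $2^n2^{-12n}$. It follows that

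$$E\,M_v^{10}\le\sum_{n\ge0}2^{10n}2^{-11n}=2.$$

Sum over nodes and origins, and apply Markov's inequality. □

A *region* of $u$ is either a ball $B_u(y)$ with $y\in\{0,\dots,x_0\}$, or a cell $Z_u(A,\lambda)$ with $|A|\ge k/2$ and $\lambda\in\{1,\dots,\Lambda\}$. By Proposition 4, with probability $1-o(1)$ all regions satisfy

$$|Z|\le C(N/k)\log k.\tag{8}$$

PROPOSITION 7. *It is likely that, for every origin and each of its regions $Z$, the number of admissible paths contained in $Z$ is at most*

$$|Z|+C(kN)^{1/10}\big(\min\{|Z|,\,Nk^{-3/2}\}\big)^{9/10}.\tag{9}$$

*In particular, it is at most $|Z|+CNk^{-5/4}$.*

*Proof.* Let $F\subset Z$ be the set of last nodes of the admissible paths that lie in $Z$ and use a short arc. The number to be estimated is at most $|Z|+\sum_{v\in F}M_v$. By Hölder's inequality and Proposition 6, it suffices to show that

$$|F|\le CNk^{-3/2}.\tag{10}$$

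Call $j\in Z$ *marked* if a short arc enters it from $Z$. By considering the last short arc of a path, we see that every $v\in F$ has a marked ancestor other than $u$.

We first discard some nodes in a way that does not depend on $Z$. Put $n_0=\lfloor N/k^3\rfloor$. Call a node *late* if its rank exceeds $n_0$, and let $h_v$ be the number of late ancestors of $v$. Call $v$ *exceptional* if $h_v>8\log_2k$, or if a short arc enters one of its ancestors with rank in $\{2,\dots,n_0\}$.

Let $f_j$ be the average of $E\,2^{h_v}$ over the first $j$ nodes. By (D1), $f_{n_0}=1$ and $f_j=f_{j-1}(j+1)/j$ for $j>n_0$. Hence $f_N\le2k^3$, and the first kind of exception affects at most $2Nk^{-5}$ nodes in expectation. By (D3), node $j$ has $N/j$ descendants in expectation. Given (5), inequality (7) bounds the expected number of exceptions of the second kind by

$$\sum_{j=2}^{n_0}\frac Nj\cdot\frac{5\Delta\max\{j,m\}}N\le n_0.$$

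Summing over the origins, we find it likely that each has at most $CN/k^2$ exceptional nodes.

Also by (D3), node $j$ has more than $z$ descendants with probability at most $e^{-z(j-1)/N}$, for integer $z$. Since $n_0\ge\sqrt N-1$, with probability $1-o(1)$ no late node, for any origin, has more than $N^{0.55}$ descendants.

Now fix $u$ and the parameters of a region $Z$. Condition on the distances and the tree from $u$, on the set $Z$, and on all arc lengths except those of the nontree arcs with both ends in $Z$. We claim that these remaining arcs still have the distribution (D2). It is enough to check that varying their lengths, while keeping their reduced costs positive, changes none of the conditioning data.

For a ball this is clear. For a cell, we may assume that the starting balls in the proof of Proposition 4(d) are disjoint. The balls $B_{u'}(0)$, $u'\in A\setminus\{u\}$, then lie outside $Z$, so they and their radii do not change. Consider the function

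$$g(v)=\min\Big\{d(u,v)-s_u-\lambda,\ \min_{u'\in A\setminus\{u\}}\{d(u',v)-s_{u'}\}\Big\}.$$

On $Z$ it differs from $d(u,\cdot)$ by a constant. The arcs being varied thus keep positive reduced costs with respect to $g$, so $g$ does not change. Neither does $Z$, which is the set where the first term attains the minimum. This proves the claim.

Consequently, nodes of $Z$ are marked independently, each with probability at most $\Delta|Z|/N$. For a late node $j\in Z$, let $w_j$ be the number of its descendants $v\in Z$ with $h_v\le8\log_2k$. The number of nonexceptional nodes in $F$ is at most

$$S=\sum_{j\in Z\text{ late and marked}}w_j.$$

The weights are determined by the conditioning data, and $\sum_jw_j\le8|Z|\log_2k$. We may assume (8) and $w_j\le N^{0.55}$. Then the conditional mean of $S$ is $O(Nk^{-2}\log^3k)$.

We apply the Chernoff bound in the following form: a sum of independent variables in $[0,w]$ exceeds $a$ with probability at most $e^{-a/w}$, provided that $a$ is at least $e^2$ times its mean. With $a=CNk^{-3/2}$, the probability is at most $\exp(-N^{1/5})$. There are only $\exp(O(N^{1/6}))$ choices of origin and region parameters, so (10) is likely to hold for all of them. □

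**5. Running time of the algorithm.** We now prove Proposition 2. We assume the conclusions of Propositions 3–7. We also assume that the arc lengths are linearly independent over the rationals, which holds with probability one. The rest of the argument is deterministic.

**5.1. Upper bounds.** Divide the computation into stages, indexed by the multiples $x$ of $\Delta$ from $-\lceil\log N\rceil$ to $\rho+\Lambda-\Delta$. At the start of stage $x$,

$$\text{every origin }u\text{ is finished or satisfies }p_u\ge s_u+x.\tag{11}$$

The stage ends as soon as every origin is finished or satisfies $p_u>s_u+x+\Delta$. Condition (11) holds initially, because $s_u\le\log N$. After the last stage all origins are finished, because $p_u\le D_u\le s_u+\rho+\Lambda$.

Apply Proposition 1 at the start of stage $x$, to an unfinished origin $u$, with $X=s_u+x+\Delta$. If $W$ satisfies (3), then (2) and (11) give

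$$\ell(W)\le d(u,v(W))+\Delta.$$

By Proposition 3(a), $W$ contains no cycle. Its reduced costs add up to at most $\Delta$, so it is admissible. Its length is at most $2\log N$, so $n(W)\le11\log N$. Furthermore, by (1), every node $i$ of $W$ satisfies

$$d(u,i)+p_i\le s_u+x+\Delta.\tag{12}$$

Thus the stage lasts at most $22\log N$ times the maximum, over $u$, of the number of admissible paths all of whose nodes satisfy (12).

*Stages with $x+\Delta\le x_0$.* Since $p\ge0$, these paths lie in $B_u(y)$, where $y=\max\{0,\lceil x+\Delta\rceil\}$. This ball has at most $2me^y$ nodes. Each $y\ge1$ occurs in $1/\Delta$ stages, and $y=0$ occurs in $O(\log N)$ stages.

We sum (9) over these stages. Those with $y=0$ contribute $O(N^{0.3}\log N)$. For the others, the first terms add up to $O(me^{x_0})=O(N/k)$. The second term is $O(Nk^{-5/4})$ for each of the $O(\log k)$ values of $y$ with $2me^y\ge Nk^{-3/2}$, and its bound decreases geometrically for smaller $y$. The total is $O(N/k)$, so these stages together take

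$$O((N/k)\log N)\ \text{rounds}.\tag{13}$$

This estimate uses no help from other origins, and therefore also applies to an origin working alone. With Proposition 5(c), it proves the upper bound in Proposition 2(b).

*Stages with $x+\Delta>x_0$.* By (11) and Proposition 5(b), every $u'\in A^*$, finished or not, has $p_{u'}\ge s_{u'}+\min\{x,\rho\}$. By (2),

$$p_i\ge s_{u'}+\min\{x,\rho\}-d(u',i)\qquad\forall u'\in A^*.$$

Substituting in (12), we see that the paths lie in $Z_u(A^*,\lambda)$, where

$$\lambda=\lceil x+\Delta-\min\{x,\rho\}\rceil\le\Lambda.$$

By Propositions 4(d) and 7, there are $O(e^\lambda N/k)$ of them. The value $\lambda=1$ occurs in $O(\log k)$ stages, since $\rho-x_0\le\log k+O(1)$. Each larger value occurs in at most $1/\Delta$ stages. These stages therefore take

$$O\big((N/k)(\log k+e^\Lambda)\log N\big)=O((N/k)\log N\log k)\ \text{rounds}.\tag{14}$$

This proves the upper bound in Proposition 2(a).

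**5.2. Lower bounds.** A *trip* of origin $u$ is a maximal sequence of rounds that begin with the same value of $p_u$. Each trip starts with $P^u=(u)$. Since $P^u$ has length at most $D_u\le2\log N$, at least $(\log N)/10$ rounds of a trip elapse before $u$ can raise a node that is not shallow.

If $u$ raises node $i$ from price zero, then $p_u=d(u,i)$. The distances are distinct, so this happens at most once per trip. By (2), all nodes closer to $u$ than $t$ have positive prices when $u$ finishes. If there are $I_u$ such nodes, it follows that

$$T_u\ge\frac{(I_u-N^{0.6})\log N}{10},\qquad kT\ge\frac{(I_u-N^{0.6})\log N}{10}.\tag{15}$$

With Proposition 5(a), this proves the lower bound in Proposition 2(b), as well as Proposition 2(c). It also gives $T\ge c(N/k)\log N$. We may therefore assume from now on that $k$ exceeds a large constant.

Apply Proposition 4(c) with $A=A^*$. At termination, all but at most $N/5$ nodes satisfy

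$$p_v\ge\max_{u\in A^*}\{s_u+\rho-d(u,v)\}\ge\log k-C\ge\tfrac12\log k.$$

For $0<x\le\frac12\log k$, we may thus define $\tau_x$ as the first round after which at most $N/5$ nodes have price below $x$. We claim that

$$\tau_{x+400}-\tau_x\ge c(N/k)\log N\qquad\text{if }x+400\le\tfrac12\log k.\tag{16}$$

Summing (16) over $x=400,800,\dots$ will complete the proof.

A round raises at most $k$ nodes, so after round $\tau_x$ at least $N/10$ nodes still have price below $x$. By (1) and Proposition 3(d), fewer than $N/10$ nodes then have price above $x+200$. Hence at least $7N/10$ nodes have prices in $[x,x+200]$. At least $N/2$ of these are raised by round $\tau_{x+400}$, and at least $N/4$ of the latter are ordinary.

We show that one trip raises at most $K$ ordinary nodes from prices in $[x,x+200]$. Suppose that a trip of $u$ raises two such nodes $i\ne i'$, from prices $\pi\ge\pi'$. Then

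$$d(u,i)+\pi=d(u,i')+\pi'.\tag{17}$$

Since the initial prices are zero, $\pi$ and $\pi'$ are lengths of paths from $i$ and $i'$. The two sides of (17) are thus lengths of paths from $u$. By linear independence these paths use the same arcs, so each contains both $i$ and $i'$.

Node $i'$ cannot lie on the shortest path from $u$ to $i$, since that would give $\pi'>\pi$. Hence $d(i,i')\le\pi$. If $i$ did not lie on the shortest path from $u$ to $i'$, we would also have $d(i',i)\le\pi'$. Then $i$ would lie on a cycle of length at most $\pi+\pi'\le\log k$, which is impossible for an ordinary node. So $i$ lies on that shortest path, and $d(i,i')=\pi-\pi'\le200$. Choosing $i$ with the largest price, we obtain the bound $K$.

Between rounds $\tau_x$ and $\tau_{x+400}$, each origin raises ordinary nodes in at most $1+10(\tau_{x+400}-\tau_x)/\log N$ trips. Therefore

$$kK\Big(1+\frac{10(\tau_{x+400}-\tau_x)}{\log N}\Big)\ge\frac N4.$$

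This proves (16), and with it Proposition 2. □

**6. Message passing and artificial origins.** In § 5.1, an origin needed the prices of the others only at the start of $O(\log k)$ stages. This suggests that little communication is required.

Consider the message passing scheme of [Ber91, § 5.2], in which each origin has its own price vector. Suppose that an *exchange* takes place after every $R$ rounds. All $k$ vectors are then replaced by their componentwise maximum, and each path is cut just before its first arc that violates the equality in (1). The maximum satisfies the inequalities in (1), by [Ber91, Prop. 8].

PROPOSITION 8. *For every $\eta>0$ there is a constant $C$ such that, for the random problems of § 2.1 with $N$ large, $2\le k\le N^{1/6}$, and $R=\lceil C(N/k)\log N\rceil$, with probability at least $1-\eta$ all origins finish within $O(\log k)$ exchanges and $O((N/k)\log N\log k)$ rounds.*

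*Proof.* We first check that Proposition 1 remains valid when $p$ is the common vector just after an exchange. The maximum of numbers of the form $\ell(W')+p_{v(W')}$ has the same form. If an arc of a path loses equality at an exchange, the price of its end node has risen, and by the inequalities in (1) so have the prices of all later nodes of the path. Thus a node still leaves a path only when its price rises, and the proof of Proposition 1 applies.

Choose $C$ so that $R$ exceeds the bound (13). Each origin then completes the stages with $x+\Delta\le x_0$ by itself, before the first exchange. For the purpose of the analysis, let each of the remaining $O(\log k)$ stages begin at an exchange. The argument for (14) is unchanged, except that each stage is prolonged by at most $R$ rounds. The total is $O(R\log k)$. □

The results also quantify the suggestion in [Ber91] that spare processors be given artificial origins. For one fixed origin $u$, it is likely that $I_u\ge\eta N$, so $T_u\ge cN\log N$ by (15). Adding $k-1$ origins, chosen independently of the lengths and with $2\le k\le N^{1/6}$, is therefore likely to speed up the forward algorithm for this single pair by a factor of order at least $k/\log k$.

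Our estimates are asymptotic, and the constants in the proofs are large. They concern the number of rounds in probability, not its expectation. We have not treated sparse random graphs, larger numbers of origins, or the two-sided algorithm.
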